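\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bag}{\operatorname{bag}}

\begin{document}
\title{A Sharp Tradeoff between Seeds, Clusters and Treewidth\\ in Dense Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many seeds a scalable graph matching algorithm needs. The two graphs are dense $\rho$-correlated stochastic block models with $K$ known blocks, known parameters and $s$ seeds, all fixed as $n\to\infty$. We show that if $K\rho^2(1+\rho^2)^{s+k}>1$, then the latent alignment can be recovered exactly, with high probability, in time $n^{k+2+o(1)}$. We prove a converse for subgraph-counting methods, that is, for polynomials whose monomials have treewidth at most $k$ once the seeds are deleted. Suppose the same quantity is below a small constant times $(1+k\rho^2)^{-7}$. Then no such polynomial, of any degree, separates a true pair from the null by more than a bounded number of standard deviations. Those of degree at most $\frac13\log n$ estimate the alignment with essentially trivial squared error. For $K\le\rho^{-2+\epsilon}$, both bounds place the transition at $s+k=(1+o(1))\rho^{-2}\log(1/(K\rho^2))$ as $\rho\to0$. In particular, without seeds no fixed treewidth handles every constant correlation.
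\end{abstract}

\section{Introduction}
The graph matching problem (GMP) asks for the correspondence between the vertices of two graphs that best preserves their edges. In applications the graphs are large, and the difference between quadratic and cubic running time decides whether a method can be used at all. Lyzinski et al.\ \cite{lsgm} addressed this with two resources: a few \emph{seeds}, which are vertices whose partners are known, and a joint spectral clustering of the two graphs. Their LSGM algorithm then matches each cluster separately. They observed that very few seeds suffice in practice, and that more are needed when the edges between clusters are discarded.

Later theory explains part of this. In dense correlated random graphs, $O(\log n)$ seeds suffice for a one-step method \cite{lfp}. Above Otter's threshold $\rho^2\approx0.338$, counting trees works without seeds \cite{mwxy}, and near-quadratic algorithms have been developed in that range \cite{cwy}. Ding and Li \cite{dl1,dl2} showed that at every constant correlation $\rho$ a constant number of seeds is enough, the constant being a large power of $1/\rho$. Huang, Jiao, Li and Li \cite{hjll} obtained the same amplification from seed-decorated paths, with about $\rho^{-4}$ seeds in terms of the edge correlation.

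Constantly many seeds can be guessed, so these results give polynomial time without seeds. But each guess multiplies the running time by $n$. Whether this cost is necessary is invisible to the existing lower bounds \cite{ddl,hjll,li}, which restrict the \emph{degree} of a polynomial statistic. At constant correlation they ask only for constant degree, while tree counts of unbounded degree can be computed in near-quadratic time. They leave open that a single near-quadratic method works at every constant correlation with no seeds.

We settle this question for subgraph-counting methods. We restrict the \emph{treewidth} of the counted patterns, which is the parameter that governs the exponent of the counting time. Seeds, clusters and treewidth turn out to enter through the single number
\begin{equation}\label{eq:lambda}
\lambda_k:=K\rho^2(1+\rho^2)^{s+k}.
\end{equation}
If $\lambda_k>1$, then Algorithm \ref{alg} guesses $k$ further seeds and recovers the alignment in time $n^{k+2+o(1)}$ (Theorem \ref{T:up}). If $\lambda_k$ is less than a constant times $(1+k\rho^2)^{-7}$, then statistics of treewidth $k$ fail, in the two senses stated in the abstract (Theorem \ref{T:low}). So, to first order as $\rho\to0$, a missing seed costs one unit of treewidth, and no subgraph count does better than guessing it. For dense Erd\H{o}s--R\'enyi graphs without seeds the required treewidth is $(1+o(1))\rho^{-2}\log\rho^{-2}$. The same bounds quantify the loss from matching within clusters (Section \ref{S:price}).

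The lower bound is the main contribution. To our knowledge it is the first that separates polynomial exponents at constant correlation. It concerns a class of statistics and is not a lower bound for all algorithms. It starts from the formula for the low-degree likelihood ratio as a sum over unlabeled graphs \cite{mwxy2,ddl}, and the passage to squared error follows the general strategy of \cite{sw,sow}. The algorithm refines the seeded paths of \cite{hjll}, whose conditioning argument we also follow. We attach every subset of the seeds to each path vertex, where they attach one seed. Subsets of attributes appear in \cite{www}, and edges between communities are exploited in \cite{ysc}.

\medskip
\noindent{\bf Note:} Logarithms are natural. All model parameters other than $n$ are fixed. Constants, including those in $O(\cdot)$, may depend on them unless called absolute. In statements about $\rho\to0$, the limit $n\to\infty$ is taken first. Running time counts arithmetic operations.

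\section{Background}\label{S:B}
We use the correlated stochastic block model of \cite{lsgm}. The unseeded vertices form a set $V$ of size $n$, divided into blocks $V_1,\dots,V_K$ of sizes $m_c=\Omega(n)$. We write $c(u)$ for the block of $u$. There is a further set $\mathcal S$ of $s$ seeds. Edges between two seeds carry no information about the alignment, so we consider only the pairs $e$ with an endpoint in $V$. Each has a fixed probability $p_e\in(0,1)$, which depends only on the blocks of its unseeded endpoints and on its seed endpoint, if it has one.

The latent alignment $\pi$ is uniform among the permutations that preserve each block and fix each seed. Its permutation matrix on $V$ is $\Pi$. Given $\pi$, the pairs $(A_e,B_{\pi e})$ are independent, with Bernoulli$(p_e)$ marginals and correlation $\rho\in(0,1)$. We call this law $\PP$. Under the null law $\QQ$, the graphs $A$ and $B$ have the same marginals and are independent. The blocks, the $p_e$ and $\rho$ are known.

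Let $a_e=(A_e-p_e)/\sqrt{p_e(1-p_e)}$, and define $b_e$ likewise from $B$. Given $\pi$, the density of $(a_e,b_{\pi e})$ with respect to the product of its marginals is $1+\rho a_eb_{\pi e}$, which is at least $1-\rho$. For edge sets $\alpha,\beta$, the monomials $a^\alpha b^\beta=\prod_{e\in\alpha}a_e\prod_{e\in\beta}b_e$ are orthonormal under $\QQ$, and
\begin{equation}\label{eq:mom}
\E[a^\alpha b^\beta\mid\pi]=\rho^{|\alpha|}\,\mathbf 1\{\pi\alpha=\beta\}.
\end{equation}
Here and below $\E$ refers to $\PP$. Every statistic has an expansion $f=\sum\hat f(\alpha,\beta)a^\alpha b^\beta$. We write $\|f\|_\PP$ and $\|f\|_\QQ$ for its $L^2$ norms.

Let $V(\alpha)$ be the set of unseeded vertices covered by $\alpha$. The \emph{width} of $\alpha$ is the treewidth of the graph that $\alpha$ induces on $V(\alpha)$. The \emph{components} of $\alpha$ are the components of that graph, each taken with its edges to the seeds. For $k\ge1$ define
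\[
\W_k:=\operatorname{span}\{a^\alpha b^\beta:\ \alpha\text{ and }\beta\text{ have width at most }k\}.
\]
The coefficients are arbitrary, and may depend on $n$ and on the blocks. The class $\W_1$ contains the tree scores of \cite{mwxy} and the seeded path scores of \cite{hjll}.

Width is the natural measure of cost for such statistics. Color coding \cite{ayz} estimates the signed count of a pattern with $v$ vertices and treewidth $k$ in time $2^{O(v)}n^{k+O(1)}$. In the worst case, under the exponential time hypothesis, no class of patterns of unbounded treewidth allows exponent $o(k/\log k)$ for the colored subgraph problem \cite{marx}.

\section{Seeded matching with path signatures}
\begin{algorithm}[t]
\caption{Matching with $s$ given seeds and $k$ guessed seeds}\label{alg}
\begin{algorithmic}
\STATE {\bf INPUT:} $A$, $B$, the blocks, the seeds, and $k\ge0$ with $\lambda_k>1$;
\STATE Fix $k$ vertices of the first graph in $V_1$;
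\FOR{each choice of distinct partners for them in $V_1$}
\STATE Add these $k$ pairs to the seeds and run Steps 1--3 of Section \ref{S:sig};
\STATE Keep the resulting map if it is a bijection;
\ENDFOR
\STATE {\bf OUTPUT:} The kept bijection with the fewest edge disagreements.
\end{algorithmic}
\end{algorithm}

\subsection{Computing and comparing signatures}\label{S:sig}
We describe the subroutine for a seed set $\mathcal S$ with $\lambda:=K\rho^2(1+\rho^2)^{|\mathcal S|}>1$. Put $\ell=\lceil4\log\log n/\log\lambda\rceil$, so that $\lambda^\ell\ge\log^4n$.

A \emph{letter} is a pair $t=(c,S)$ with $c\in[K]$ and $S\subset\mathcal S$. It defines the vertex feature
\[
x^A_t(u)=m_c^{-1/2}\,\mathbf 1\{u\in V_c\}\prod_{\sigma\in S}a_{\sigma u}.
\]
A \emph{word} $\bt=(t_1,\dots,t_\ell)$, with $t_h=(c_h,S_h)$, has weight $r_\bt=\rho^{\ell+\sum_h|S_h|}$. Note that $\sum_\bt r_\bt^2=\lambda^\ell$.

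\medskip
\noindent{\bf Step 1:} Draw $N=\lceil(\ell+1)^{\ell+2}\log^2n\rceil$ independent uniform colorings $V\to\{0,\dots,\ell\}$. Let $\xi(u_0,\dots,u_\ell)$ be $(\ell+1)^{\ell+1}$ times the fraction of colorings that give $u_h$ the color $h$ for every $h$.

\noindent{\bf Step 2:} For each word and each vertex $u_0$ compute
\[
\Phi^A_\bt(u_0)=\sum_{u_1,\dots,u_\ell}\xi(u_0,\dots,u_\ell)\prod_{h=1}^\ell a_{u_{h-1}u_h}\,x^A_{t_h}(u_h),
\]
and compute $\Phi^B_\bt$ from $B$ in the same way.

\noindent{\bf Step 3:} Match $i$ to the vertex $j$ of its block that maximizes
\[
\operatorname{sc}(i,j)=\sum_\bt r_\bt\,\Phi^A_\bt(i)\,\Phi^B_\bt(j).
\]

The weight $\xi$ vanishes on sequences with a repeated vertex. By the Chernoff bound and a union bound over $n^{\ell+1}$ sequences, with probability $1-o(1)$ it lies in $[1/2,3/2]$ on all other sequences. The score belongs to $\W_1$ and has degree $O(\log\log n)$.

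\subsection{Computational cost}
There are $(\log n)^{O(1)}$ words and $N=n^{o(1)}$ colorings. For one word and one coloring, Step 2 is a chain of $\ell$ matrix--vector products. The subroutine therefore takes time $n^{2+o(1)}$, and Algorithm \ref{alg} takes time $n^{k+2+o(1)}$.

\begin{remark}
The blocks are needed only up to a renaming common to both graphs. This is what the joint clustering of \cite[Theorem 4.1]{lsgm} provides under its hypotheses. One can try all $K!$ namings and keep the output with the fewest disagreements, by Lemma \ref{lem:select} below.
\end{remark}

\section{The Tradeoff in the Stochastic Block Model}
Recall $\lambda_k$ from (\ref{eq:lambda}).

\begin{theorem}\label{T:up}
In the model of Section \ref{S:B}, let $k\ge0$ and $\lambda_k>1$. Then Algorithm \ref{alg} returns $\pi$ with probability $1-o(1)$, in time $n^{k+2+o(1)}$.
\end{theorem}

\begin{theorem}\label{T:low}
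There is an absolute constant $c_0>0$ with the following property. In the model of Section \ref{S:B}, let $k\ge1$ and suppose that
\begin{equation}\label{eq:hard}
\lambda_k(1+k\rho^2)^7\le c_0 .
\end{equation}
Then there is a constant $C$ such that, for all large $n$:
\begin{itemize}
\item[i.] For every $f\in\W_k$, of any degree, and all $i,j$ in a common block,
\[
|\E f|\le C\|f\|_\QQ\qquad\text{and}\qquad|\E[f\mid\pi(i)=j]|\le C\|f\|_\QQ .
\]
\item[ii.] If every entry of a matrix $\widehat\Pi$ lies in $\W_k$ and has degree at most $\frac13\log n$, then
\[
\E\|\widehat\Pi-\Pi\|_F^2\ge n-C .
\]
\end{itemize}
Conversely, if $\lambda_{k-1}>1$, then $\sup_{f\in\W_k}\E[f\mid\pi(i)=j]/\|f\|_\QQ\to\infty$.
\end{theorem}

The estimate $\widehat\Pi=0$ has squared error $n$. So part {\it ii} says that only a bounded number of vertices' worth of the alignment is recovered.

\begin{corollary}\label{cor}
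Let $T=\rho^{-2}\log(1/(K\rho^2))$, and let $\rho$ be less than a small absolute constant. Theorem \ref{T:up} applies if $s+k>(1+\rho^2)\max(T,0)$. Condition (\ref{eq:hard}) holds if $s+k\le T-8\rho^{-2}\log\log(1/\rho)$. In particular, for fixed $\epsilon>0$ and $K\le\rho^{-2+\epsilon}$, both bounds are $(1+o(1))T$ as $\rho\to0$.
\end{corollary}
\begin{proof}
The first claim follows from $\log(1+x)\ge x/(1+x)$. In the second case $\lambda_k\le\log^{-8}(1/\rho)$ and $1+k\rho^2\le3\log(1/\rho)$.
\end{proof}

The proofs proceed as follows. We first prove Theorem \ref{T:up}. We then count unlabeled graphs of width $k$ by their edges, which is the heart of the lower bound and gives part {\it i} at once. Finally we compare norms under $\PP$ and $\QQ$ to obtain part {\it ii}.

\subsection{Exact recovery}
Condition on $\pi$ and on good colorings, and relabel $B$ so that $\pi$ is the identity. The two graphs now have fixed weights $\xi^A,\xi^B$, which lie in $[1/2,3/2]$ on sequences of distinct vertices.

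We use hypercontractivity \cite[Chapter 10]{od}. Let $Y$ be a sum of functions, each of at most $d$ of a family of independent finite random variables whose atoms have probability at least $\kappa$. Then $\|Y\|_q\le(q/\kappa)^{d/2}\|Y\|_2$ for $q\ge2$. Our variables are the pairs $(a_e,b_e)$. Taking $q=10\log n$ gives
\begin{equation}\label{eq:hyp}
\PP\big(|Y|>(C\log n)^{d/2}\|Y\|_2\big)\le n^{-10}.
\end{equation}
For $d=O(\log\log n)$ the factor in (\ref{eq:hyp}) is $n^{o(1)}$.

Fix $i,j$, possibly equal. For $u_1\in V\setminus\{i,j\}$ let
\[
y^A_\bt(u_1)=\sum_{u_2,\dots,u_\ell\notin\{i,j\}}\xi^A(i,u_1,\dots,u_\ell)\,x^A_{t_1}(u_1)\prod_{h=2}^\ell a_{u_{h-1}u_h}\,x^A_{t_h}(u_h).
\]
Define $y^B_\bt$ in the same way with root $j$, and put $M=\sum_\bt r_\bt\,y^A_\bt(y^B_\bt)^T$. The matrix $M$ is independent of all pairs that meet $i$ or $j$.

\begin{lemma}\label{lem:gram}
With probability $1-O(n^{-9})$ we have $\|M\|_F^2\le6\lambda^\ell$ and, if $i=j$, also $\rho\operatorname{tr}M\ge\lambda^\ell/5$.
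\end{lemma}
\begin{proof}
A path is determined by its first vertex and its edge set. Hence $\E\langle y^A_\bt,y^A_{\bt'}\rangle$ vanishes for $\bt\ne\bt'$ and is at most $9/4$ for $\bt=\bt'$, and the same holds for $B$. By (\ref{eq:mom}), $\E\langle y^A_\bt,y^B_\bt\rangle\ge(1/4-o(1))r_\bt/\rho$.

Each of these inner products has variance $n^{-1+o(1)}$. Indeed, the variance is a sum over two pairs of $\ell$-vertex paths, where the paths of a pair have the same first vertex. Each term is at most $C^\ell n^{-2\ell}$ in absolute value. A term vanishes unless the two pairs share a vertex and every edge lies on at least two of the four paths. In that case every vertex also lies on at least two paths. Suppose that every vertex lay on exactly two. Following the edges from the common first vertex, the two paths of a pair would coincide, and they could share no vertex with the other pair. So some vertex lies on three paths, and there are at most $2\ell-1$ distinct vertices. This leaves at most $(4\ell)^{4\ell}n^{2\ell-1}$ terms.

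By (\ref{eq:hyp}), all these inner products are within $n^{-1/2+o(1)}$ of their means with the stated probability. There are $n^{o(1)}$ words, and
\[
\|M\|_F^2=\sum_{\bt,\bt'}r_\bt r_{\bt'}\langle y^A_\bt,y^A_{\bt'}\rangle\langle y^B_\bt,y^B_{\bt'}\rangle,\qquad
\operatorname{tr}M=\sum_\bt r_\bt\langle y^A_\bt,y^B_\bt\rangle .
\]
The lemma follows from $\sum_\bt r_\bt^2=\lambda^\ell$.
\end{proof}

\begin{lemma}\label{lem:select}
With probability $1-o(1)$, every block-preserving permutation other than $\pi$ has more edge disagreements than $\pi$.
\end{lemma}
\begin{proof}
Let $\psi$ move $t\ge2$ vertices. Its excess number of disagreements is $2\Delta$, where $\Delta=\sum_eA_e(B_e-B_{\psi e})$. The number of pairs with $\psi e\ne e$ is between $t(n-2)/2$ and $t(n+s)$, and each contributes $\rho p_e(1-p_e)$ to $\E\Delta$. Only these pairs affect $\Delta$, each by at most $3$. The bounded differences inequality gives $\PP(\Delta\le0)\le e^{-\Omega(tn)}$. There are at most $n^t$ such $\psi$.
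\end{proof}

\begin{proof}[Proof of Theorem \ref{T:up}]
By Lemma \ref{lem:select} it suffices to show that the subroutine succeeds on the correct guess, for which $\lambda=\lambda_k>1$.

The difference $\Phi^A_\bt(i)-\sum_ua_{iu}y^A_\bt(u)$ is zero if $i=j$. Otherwise it is the sum over the paths from $i$ that visit $j$. Distinct paths give orthonormal monomials, so its squared $L^2$ norm is $O(\ell/n)$, while $\Phi^A_\bt(i)$ has norm at most $3/2$. The same holds for $B$. By (\ref{eq:hyp}), with probability $1-O(n^{-9})$,
\[
\operatorname{sc}(i,j)=\sum_{u,u'}a_{iu}M_{uu'}b_{ju'}+o(1).
\]
Given $M$, this bilinear form has variance $O(\|M\|_F^2)$. Its mean is $0$ if $i\ne j$ and $\rho\operatorname{tr}M$ if $i=j$. Apply (\ref{eq:hyp}) with $d=2$, Lemma \ref{lem:gram}, and a union bound over $i,j$. With probability $1-o(1)$, all scores with $i\ne j$ are $O(\lambda^{\ell/2}\log n)$, and all scores with $i=j$ are at least $\lambda^\ell/5-O(\lambda^{\ell/2}\log n)$. Since $\lambda^{\ell/2}\ge\log^2n$, Step 3 returns $\pi$.
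\end{proof}

\subsection{Counting graphs of bounded width}
Regard an edge set $\alpha$ as a graph on $V(\alpha)$ whose vertices carry letters $(c,S)$, recording the block and the set of adjacent seeds. A \emph{type} $H$ is an isomorphism class of such graphs. It has $v(H)$ vertices and $|H|$ edges, counting the edges to seeds. Define
\[
\Gamma(x)=\sum_H v(H)\,x^{|H|},
\]
where the sum is over all nonempty connected types of width at most $k$, of any size.

Labeled graphs of bounded treewidth have been counted by their vertices in \cite{bns}. We need unlabeled graphs, weighted by edges, and we cannot lose a constant factor in $k$. The idea is to introduce the vertices in cells of about $1/x$ at a time. This is few enough to leave the number of possible edges almost unchanged. It is also large enough that the symmetry within a cell saves a factor of order $x$ per vertex.

\begin{lemma}\label{lem:cells}
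Let a connected graph have treewidth at most $k$ and at least $g$ vertices. Its vertices can be partitioned into cells $Z$ with $g\le|Z|\le3g$, arranged in a rooted tree, and there are sets $O_Z$ with the following properties, where $E_Z=Z\cup O_Z$.
\begin{itemize}
\item[i.] The root cell has $O_Z=\emptyset$. If $Z$ has parent $Z'$, then $O_Z\subset E_{Z'}$ and $|O_Z|=\min(k+1,|E_{Z'}|)$.
\item[ii.] Every edge joins a vertex of some cell $Z$ to a vertex of $E_Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Take the elimination tree of a chordal completion with cliques of size at most $k+1$. This is a rooted tree on the vertex set, with sets $\bag(u)\ni u$ of size at most $k+1$. The bag of the root contains only the root. For every other $u$, the set $\bag(u)\setminus\{u\}$ lies in the bag of the parent of $u$. Every edge has one endpoint in the bag of the other.

While more than $3g$ vertices remain, choose a lowest vertex $p$ with at least $g$ remaining proper descendants. The remaining subtree at each child of $p$ has at most $g$ vertices. Remove a union of these subtrees of total size in $[g,2g)$, call it a cell $Z$, and put $p_Z=p$. The vertices left at the end form the root cell. The parent of $Z$ is the cell containing $p_Z$.

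For $u\in Z$ we have $\bag(u)\subset Z\cup\bag(p_Z)$, with $\bag(p_Z)$ omitted for the root cell. Working down from the root, we may therefore choose $O_Z$ of the required size with $\bag(p_Z)\subset O_Z\subset E_{Z'}$. Then $\bag(u)\subset E_Z$ for $u\in Z$, which gives {\it ii}.
\end{proof}

\begin{lemma}\label{lem:count}
There is an absolute constant $c_1>0$ such that $\Gamma(x)<\infty$ whenever $x>0$ and $\Lambda(1+kx)^7\le c_1$, where $\Lambda=Kx(1+x)^{s+k}$.
\end{lemma}
\begin{proof}
We take $c_1\le1/5$, so that $x\le1/5$ and $\Lambda\le1$. Put
\[
g=\lceil1/x\rceil,\qquad L=k+1+3g,\qquad y=L^{-1/2},\qquad\chi=K(1+x)^s .
\]
Then $Lx\le5(1+kx)$, so $Lx^2\le1$ and $x\le y\le1$. There are finitely many types with fewer than $g$ vertices. Fix $v\ge g$, and let $N_v$ be the sum of $x^{|H|}$ over the connected types with $v$ vertices and width at most $k$.

\emph{Frames.} A frame is a plane rooted tree of cells with sizes in $[g,3g]$ summing to $v$. There are at most $8^v$ frames. Fix one, together with a set of vertices for each cell. In Lemma \ref{lem:cells} we have $|E_{Z'}|\le L$, and $O_Z$ is determined by its complement in $E_{Z'}$, which has at most $3g$ elements. There are at most $v/g$ cells. So the number of systems $O=(O_Z)$ is at most
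\begin{equation}\label{eq:systems}
\Big(\frac{eL}{3g}\Big)^{3v}\le\big(6(1+kx)\big)^{3v}.
\end{equation}
The group $\mathfrak G=\prod_Z\operatorname{Sym}(Z)$ acts on the pairs $(O,H)$, where $H$ is a connected lettered graph on these vertices that satisfies {\it ii} for $O$. By Lemma \ref{lem:cells}, every type arises from an orbit for some frame. By Burnside's lemma, the total weight of the orbits is the average over $\tau\in\mathfrak G$ of the weight of the pairs fixed by $\tau$.

\emph{Graphs fixed by $\tau$.} Fix $O$, and let $\tau$ move $j$ vertices. We bound the weight of the graphs $H$ with $\tau H=H$ by a product of three factors.

Letters are constant on the cycles of $\tau$. Summing over the letter of one cycle gives at most $\chi$. So the letters contribute at most $\chi^{v-j}\chi^{j/2}$.

By {\it ii}, at most $L(v-j)$ pairs of fixed vertices are allowed as edges. They contribute at most $(1+x)^{L(v-j)}$.

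Since $H$ is connected, the number $t$ of its edges that meet a moved vertex is at least $j-1$. Hence $x^t\le(x/y)^{j-1}y^t$. These edges form a union of $\tau$-orbits among the at most $Lv$ allowed pairs. Each orbit has at least two edges, except for at most $j/2$ pairs whose endpoints $\tau$ interchanges. So these edges contribute at most
\[
(x/y)^{j-1}(1+y^2)^{Lv/2}\,2^{j/2}\le(y/x)\,e^{v/2}\big(x\sqrt{2L}\big)^j .
\]

Altogether the weight is at most $(y/x)e^{v/2}\mu^{v-j}\nu^j$, where
\[
\mu=\chi(1+x)^L\le e^5\Lambda g,\qquad\nu^2=2Lx^2\chi\le10(1+kx)\Lambda .
\]
With $\theta=e^5\sqrt{(1+kx)\Lambda}$ we have $\mu\le\theta g$ and $\nu\le\theta$.

\emph{Averaging.} At most a fraction $1/i!$ of the permutations of a cell have exactly $i$ fixed points. For a cell of size $h\ge g$, the average of $\mu^{\#\text{fixed}}\nu^{\#\text{moved}}$ is therefore at most
\[
\sum_{i=0}^h\frac{\mu^i\nu^{h-i}}{i!}\le\theta^he^g\le(e\theta)^h .
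\]
Multiplying over the cells and using (\ref{eq:systems}), we obtain
\[
N_v\le\frac yx\Big(8\cdot6^3e^{3/2}(1+kx)^3\theta\Big)^v=\frac yx\Big(C_*\sqrt{\Lambda(1+kx)^7}\Big)^v
\]
with $C_*$ absolute. For small $c_1$ this is at most $(y/x)2^{-v}$, so $\sum_vvN_v<\infty$.
\end{proof}

Now assume (\ref{eq:hard}) and put $x=\rho^2/(1-\rho)^2$. For small $c_0$ we have $\rho\le1/2$, and thus $x\le4\rho^2$ and $x-\rho^2\le6\rho^3$. Since $\lambda_k\le1$, we also have $(s+k)\rho^2\le4\log(1/\rho)$. Hence
\[
(1+x)^{s+k}\le(1+\rho^2)^{s+k}e^{24\rho\log(1/\rho)}\le e^9(1+\rho^2)^{s+k}.
\]
So Lemma \ref{lem:count} applies if $c_0$ is small enough, and
\begin{equation}\label{eq:finite}
\Gamma(\rho^2)\le\Gamma\big(\rho^2/(1-\rho)^2\big)<\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:low}, part i and the converse]
By relabeling $B$ we may take $j=i$. Define
\[
z(\alpha,\beta)=\rho^{|\alpha|}\PP(\pi\alpha=\beta),\qquad z_1(\alpha,\beta)=\rho^{|\alpha|}\PP(\pi\alpha=\beta\mid\pi(i)=i).
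\]
By (\ref{eq:mom}), $\E f=\langle z,\hat f\rangle$ and $\E[f\mid\pi(i)=i]=\langle z_1,\hat f\rangle$.

The edge set $\pi\alpha$ is uniform among those of the same type as $\alpha$. So each type $H$ that fits in $V$ contributes exactly $\rho^{2|H|}$ to $\sum z^2$. A type is a multiset of connected types. Summing over edge sets of width at most $k$,
\begin{equation}\label{eq:z}
\sum z^2\le\prod_{H\text{ connected}}(1-\rho^{2|H|})^{-1}\le e^{2\Gamma(\rho^2)}.
\end{equation}
In the same way, each type rooted at $i$ contributes $\rho^{2|H|}$ to $\sum z_1^2$. A rooted type consists of the component of $i$, which may be empty, and an unrooted type. Thus
\begin{equation}\label{eq:z1}
\sum z_1^2\le\big(1+\Gamma(\rho^2)\big)e^{2\Gamma(\rho^2)}.
\end{equation}
Part {\it i} follows from (\ref{eq:finite}) and Cauchy--Schwarz.

For the converse, the supremum equals $(\sum z_1^2)^{1/2}$. Take a path from $i$ with $\ell$ further vertices, and $k-1$ extra vertices of $V_1$, each adjacent to $i$. Give each of the $\ell$ vertices an arbitrary block and arbitrary neighbors among the seeds and the extra vertices. These graphs have width at most $k$, and their total weight is $\rho^{2(k-1)}\lambda_{k-1}^\ell$. A rooted type arises at most $(\ell+k)^{k-1}$ times, since the ordered extra vertices determine the description. All these types fit in $V$ for large $n$. If $\lambda_{k-1}>1$, their contribution is unbounded in $\ell$.
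\end{proof}

\subsection{From the null norm to squared error}
Assume (\ref{eq:hard}) and let $D=\lfloor\frac13\log n\rfloor$. Let $\mathcal C$ be the set of pairs $(\alpha,\beta)$ with both widths at most $k$ and $|\alpha|+|\beta|\le D$. It is closed under taking subsets. All vectors and kernels below are indexed by $\mathcal C$ and set to zero outside it. We write $\|u\|$ for the Euclidean norm, and
\[
\|u\|_\rho^2=\sum_{\alpha,\beta}(1-\rho)^{|\alpha|+|\beta|}u(\alpha,\beta)^2 .
\]
Fix $f$ with $\hat f$ supported on $\mathcal C$. Let $\mathcal G_{\alpha\beta}$ be the event that $\pi V(\alpha)$ and $V(\beta)$ are disjoint. Define
\[
F(\alpha,\beta)=\sum_{\gamma\cap\alpha=\emptyset,\ \gamma'\cap\beta=\emptyset}\rho^{|\gamma|}\,\PP(\pi\gamma=\gamma',\ \mathcal G_{\alpha\beta})\,\hat f(\alpha\cup\gamma,\beta\cup\gamma').
\]

\begin{lemma}\label{lem:bessel}
$\|F\|_\rho\le\|f\|_\PP$.
\end{lemma}
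\begin{proof}
Condition on $\pi$, and consider the pairs $(\alpha,\beta)$ for which $\mathcal G_{\alpha\beta}$ holds. For these, $U=\alpha\cup\pi^{-1}\beta$ is a disjoint union. Put
\[
q_{\alpha\beta}=a^\alpha b^\beta\prod_{e\in U}(1+\rho a_eb_{\pi e})^{-1}.
\]
The denominator turns the law of the pairs in $U$ into the product law. Therefore
\[
\E[q_{\alpha\beta}f\mid\pi]=\sum_{\gamma\cap U=\emptyset}\rho^{|\gamma|}\hat f(\alpha\cup\gamma,\beta\cup\pi\gamma).
\]
For the same reason, functions $q_{\alpha\beta}$ with different sets $U$ are orthogonal. For a fixed $U$, the bound $1+\rho a_eb_{\pi e}\ge1-\rho$ gives
\[
\E\Big[\Big(\sum u_{\alpha\beta}q_{\alpha\beta}\Big)^2\,\Big|\,\pi\Big]\le(1-\rho)^{-|U|}\sum u_{\alpha\beta}^2 .
\]
So the functions $(1-\rho)^{|U|/2}q_{\alpha\beta}$ have Gram matrix at most the identity. Bessel's inequality yields
\[
\sum_{\alpha,\beta}(1-\rho)^{|\alpha|+|\beta|}\,\mathbf 1_{\mathcal G_{\alpha\beta}}\,\E[q_{\alpha\beta}f\mid\pi]^2\le\E[f^2\mid\pi].
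\]
Average over $\pi$ and apply Jensen's inequality to each term.
\end{proof}

We next replace $F$ by a version that factors over components. Let
\[
z_0(\gamma,\gamma')=\rho^{|\gamma|}\sum_\varphi\prod_{u\in V(\gamma)}m_{c(u)}^{-1},
\]
where $\varphi$ runs over the block-preserving bijections $V(\gamma)\to V(\gamma')$ with $\varphi\gamma=\gamma'$. The formula for $z$ is the same with falling factorials in place of the powers of $m_c$. Hence $z_0\le z\le(1+O(D^2/n))z_0$. Define
\[
G(\alpha,\beta)=\sideset{}{'}\sum_{\gamma,\gamma'}z_0(\gamma,\gamma')\,\hat f(\alpha\cup\gamma,\beta\cup\gamma'),
\]
where the prime requires $V(\gamma)\cap V(\alpha)=\emptyset$ and $V(\gamma')\cap V(\beta)=\emptyset$.

\begin{lemma}\label{lem:cavity}
$\|\hat f\|=O(2^D)\|f\|_\PP$ and $\|G\|_\rho\le(1+o(1))\|f\|_\PP$.
\end{lemma}
\begin{proof}
Consider any operator of the form
\[
(Eu)(\alpha,\beta)=\sum_{\gamma\cap\alpha=\emptyset,\ \gamma'\cap\beta=\emptyset}w_{\alpha\beta}(\gamma,\gamma')\,u(\alpha\cup\gamma,\beta\cup\gamma').
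\]
An element of $\mathcal C$ splits in at most $2^D$ ways, so Cauchy--Schwarz gives
\begin{equation}\label{eq:schur}
\|Eu\|\le2^{D/2}\max_{\alpha,\beta}\|w_{\alpha\beta}\|\cdot\|u\| .
\end{equation}

Let $\kappa(\gamma)$ be the number of components of $\gamma$. Then
\[
\hat f(\alpha,\beta)=\sideset{}{'}\sum_{\gamma,\gamma'}(-1)^{\kappa(\gamma)}z_0(\gamma,\gamma')\,G(\alpha\cup\gamma,\beta\cup\gamma').
\]
To check this, substitute the definition of $G$. Each bijection $\varphi$ of a nonempty edge set then appears once for every subset of its components, with alternating signs, and so cancels. By (\ref{eq:z}) and (\ref{eq:schur}),
\begin{equation}\label{eq:inv}
\|\hat f\|=O(2^{D/2})\|G\| .
\end{equation}

The vector $F-G$ has the form $E\hat f$. If $(\gamma,\gamma')$ satisfies the primed condition, then $\mathcal G_{\alpha\beta}$ has probability $1-O(D^2/n)$ given $\pi\gamma=\gamma'$. In that case $|w_{\alpha\beta}|=O(D^2/n)\,z$. For the remaining $(\gamma,\gamma')$ we have $|w_{\alpha\beta}|\le z$, and these make up a fraction $O(D^2/n)$ of the pairs of each type. By (\ref{eq:z}), $\|w_{\alpha\beta}\|=O(D/\sqrt n)$. Hence
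\[
\|F-G\|=O(2^{D/2}Dn^{-1/2})\|\hat f\|=O(2^DDn^{-1/2})\|G\|=o(\|G\|).
\]
Since $\rho\le1/2$, Lemma \ref{lem:bessel} now gives $\|G\|\le2\|F\|\le2\cdot2^{D/2}\|f\|_\PP$. With (\ref{eq:inv}) this proves the first claim. It also gives
\[
\|F-G\|=O(2^{3D/2}Dn^{-1/2})\|f\|_\PP=o(\|f\|_\PP),
\]
because $2^{3D/2}\le n^{0.35}$. The second claim follows from Lemma \ref{lem:bessel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:low}, part ii]
Again take $j=i$. Let $R(\emptyset,\emptyset)=1$. Let $R(\alpha,\beta)=z_1(\alpha,\beta)$ when $\alpha$ and $\beta$ are connected and both cover $i$, and let $R=0$ otherwise. Each connected rooted type contributes $\rho^{2|H|}$ to $\sum R^2$, so
\[
\sum(1-\rho)^{-|\alpha|-|\beta|}R(\alpha,\beta)^2\le1+\Gamma\big(\rho^2/(1-\rho)^2\big).
\]
By (\ref{eq:finite}) and Lemma \ref{lem:cavity}, $|\langle R,G\rangle|=O(\|f\|_\PP)$.

Expanding $G$ gives $\langle R,G\rangle=\langle\tilde z,\hat f\rangle$, where
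\[
\tilde z(\delta,\delta')=z_0(\delta,\delta')+\mathbf 1\{i\in V(\delta)\cap V(\delta')\}\,z_1(\alpha,\beta)\,z_0(\delta\setminus\alpha,\delta'\setminus\beta)
\]
and $\alpha,\beta$ are the components of $i$ in $\delta,\delta'$. There are three cases.
\begin{itemize}
\item If both $\delta$ and $\delta'$ cover $i$, the second term is $(1+O(D^2/n))z_1(\delta,\delta')$.
\item If neither covers $i$, the first term is $(1+O(D^2/n))z_1(\delta,\delta')$.
\item If exactly one covers $i$, then $z_1(\delta,\delta')=0$.
\end{itemize}
Therefore
\[
|\tilde z-z_1|\le O(D^2/n)\,z_1+z\cdot\mathbf 1\{i\in V(\delta)\cup V(\delta')\}.
\]
The last indicator holds for a fraction $O(D/n)$ of the pairs of each type. By (\ref{eq:z}) and (\ref{eq:z1}), $\|\tilde z-z_1\|=O(\sqrt{D/n})$. Using Lemma \ref{lem:cavity} once more,
\[
|\E[f\mid\pi(i)=j]|=|\langle z_1,\hat f\rangle|\le|\langle R,G\rangle|+O\big(2^D\sqrt{D/n}\big)\|f\|_\PP\le C'\|f\|_\PP .
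\]
For $i,j\in V_c$ it follows that
\[
\E(f-\Pi_{ij})^2\ge\|f\|_\PP^2-\frac{2C'\|f\|_\PP}{m_c}+\frac1{m_c}\ge\frac1{m_c}-\frac{C'^2}{m_c^2}.
\]
Summing over the $m_c^2$ pairs of each block gives $\E\|\widehat\Pi-\Pi\|_F^2\ge n-KC'^2$.
\end{proof}

\begin{remark}
Take $K=1$ and $s=0$, and let $\alpha_k$ be the radius of convergence of $\Gamma$. Then $\alpha_1$ is Otter's constant. Lemma \ref{lem:count} and the family used for the converse show that $\alpha_k=(1+o(1))(\log k)/k$ as $k\to\infty$.
\end{remark}

\section{The Price of Dividing}\label{S:price}
LSGM matches a cluster using only the edges inside that cluster and the edges from it to the seeds. These data form the model of Section \ref{S:B} with one block and $m_c$ vertices. So Theorem \ref{T:low} applies to within-cluster statistics with $K$ replaced by $1$. However many clusters there are, within-cluster statistics of width $k$ fail in the sense of that theorem unless
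\[
s+k\ge(1-o(1))\,\rho^{-2}\log\rho^{-2}\qquad(\rho\to0).
\]
Algorithm \ref{alg} also uses the edges between clusters. For $K\le\rho^{-2}$ it needs $\rho^{-2}\log K$ fewer seeds, up to the error term in Corollary \ref{cor}. For $K>\rho^{-2}$ it runs in near-quadratic time with no seeds beyond those spent on the clustering.

As an illustration, one experiment in \cite{lsgm} has $K=8$ and $\rho=0.3$. For large $n$, the condition of Theorem \ref{T:up} with $k=0$ holds from $4$ seeds when all edges are used, and from $28$ seeds within one cluster. These two numbers are sufficient conditions only, since the constant $c_0$ in the lower bound is too small to apply at this correlation.

\section{Discussion}
At constant correlation, matching dense random graphs takes polynomial time, but the known exponents grow as the correlation falls. We have shown that the treewidth of subgraph-counting methods must grow in the same way, and we have determined its rate to first order. Seeds and clusters reduce the required treewidth at explicit rates, which accounts for their value in scalable matching.

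The lower bound has limits. It does not cover procedures outside $\W_k$, such as Frank--Wolfe iterations or exact eigenvector computations. Its squared-error form is proved only up to degree $\frac13\log n$. Treewidth should also be read as the exponent of the running time only up to a constant factor, because fast matrix multiplication can speed up subgraph counting. Finally, this reading is meant for dense graphs, since in sparse graphs wide patterns can be much cheaper to count. It would be interesting to prove the same tradeoff for the sum-of-squares hierarchy, and to remove the factor $(1+k\rho^2)^7$ from (\ref{eq:hard}).

\end{document}
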